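\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SL}{\mathcal{L}_{\sigma}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

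\title{Non-Convex SGD Is a Near-Optimal Proper Learner of Halfspaces\\ without Anti-Anti-Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kontonis, Tzamos and Zarifis showed that non-convex SGD agnostically learns homogeneous halfspaces to error $O(\opt)+\eps$ when the two-dimensional densities of the examples lie under an envelope and are bounded below near the origin. We determine what happens when the lower bound is dropped. SGD on a logarithmic surrogate reaches error $O(\opt^{2/5})+\eps$, whereas convex surrogates can incur $\Omega(\opt^{1/3})$. The exponent $2/5$ is optimal: under the randomized Exponential Time Hypothesis, no polynomial-time proper learner improves on it, even at a fixed noise rate. The proof is a reduction from the Best Separable State problem. It also shows that the constant in the original $O(\opt)$ guarantee must grow polynomially with the density bounds for every efficient proper learner, and that proper learning is harder than improper learning even when all projections of a fixed dimension are log-concave.
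\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A homogeneous halfspace is a function $h_w(x)=\mathrm{sign}\ip{w}{x}$ on $\R^d$. In the agnostic model, the learner receives independent samples from a distribution $\D$ on $\R^d\times\{\pm1\}$ whose labels are arbitrary. It seeks a hypothesis $h$ whose error $\err(h)=\pr[h(x)\ne y]$ is comparable to $\opt=\min_{w\neq0}\err(h_w)$. The learner is \emph{proper} if $h$ is itself a halfspace.

The problem is intractable for general marginals $\D_x$ \cite{GR09,Dan16}, while error $O(\opt)+\eps$ is achievable for isotropic log-concave ones \cite{ABL17}. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20} obtained this guarantee by SGD on a sigmoid loss, from just two assumptions about two-dimensional projections. We give the first of them its own name.

\begin{definition}[Enveloped and well-behaved distributions]\label{def:env}
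Let $U\ge1$ and $d\ge2$. An isotropic distribution on $\R^d$ is \emph{$U$-enveloped} if there is a function $t:\R_+\to\R_+$ with
\[
\sup_r t(r)\le U,\qquad \int_{\R^2}t(\|x\|)\,dx\le U,\qquad \int_{\R^2}\|x\|\,t(\|x\|)\,dx\le U,
\]
such that its projection on each two-dimensional subspace $V$ has a density $\gamma_V(x)\le t(\|x\|)$. It is \emph{$(U,R)$-well-behaved} \cite{DKTZ20} if, in addition, $\gamma_V(x)\ge1/U$ whenever $\|x\|\le R$.
\end{definition}

The envelope only forbids mass to pile up or to lie far away. The additional requirement, called \emph{anti-anti-concentration}, demands that mass be present next to every possible decision boundary. It fails for two clusters separated by a gap. This leads to the question of this paper:
\begin{center}
\emph{What error can be achieved efficiently from the envelope alone, and does SGD achieve it?}
\end{center}

\subsection{Our Contributions}

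We answer the question for proper learners, up to logarithmic factors. Our algorithm runs SGD on
\begin{equation}\label{eq:loss}
\SL(w)=\E_{(x,y)\sim\D}\left[\sigma\ln\left(1+\frac{\max\{0,-y\ip{w}{x}\}}{\sigma}\right)\right].
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\D_x$ be $U$-enveloped for a constant $U$, and let $\eps\in(0,1)$. Using $O(d/\eps^5)$ samples and gradient evaluations, projected SGD on \eqref{eq:loss} finds a halfspace with error $O(\opt^{2/5})+\eps$ with probability at least $0.99$.
\end{theorem}

The same algorithm adapts to lighter tails; see Table~\ref{tab}. Convex surrogates miss the exponent $2/5$, already in the plane.

\begin{theorem}\label{thm:convex}
For every small $\nu>0$ there is a distribution on $\R^2\times\{\pm1\}$, with an $O(1)$-enveloped marginal and $\opt\le\nu$, that has the following property. For every convex non-decreasing $\ell:\R\to\R$ with $\ell(s)>\ell(0)$ for $s>0$, every minimizer of $\mathcal C(w)=\E[\ell(-y\ip{w}{x})]$ has error $\Omega(\nu^{1/3})$.
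\end{theorem}

Our main result is that no efficient proper learner improves on the exponent of SGD. Below, ETH is the Exponential Time Hypothesis for randomized algorithms. We call an algorithm \emph{efficient} if it runs in time $O(d^{(\log d)^{0.99}})$ when all other parameters are fixed, and succeeds with probability $2/3$. This includes every running time of the form $d^{f(\opt,\eps)}$.

\begin{theorem}\label{thm:hard}
Assume ETH. There are absolute constants $U_0,c>0$ such that the following holds for every sufficiently small constant $\nu>0$. No efficient algorithm, given samples from a distribution with a $U_0$-enveloped marginal and $\opt\le\nu$, finds a halfspace with error at most
\[
c\,\nu^{2/5}/\log^4(1/\nu).
\]
This remains true if the algorithm may output any Boolean function of a fixed number of affine halfspaces.
\end{theorem}

The reduction also applies in the original setting of \cite{DKTZ20}. The approximation factor there is $\poly(U/R)$, and one may hope to bring it close to $1$ by spending more time, as is possible for Gaussians \cite{DKKTZ21}. We rule this out in two ways.

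\begin{theorem}\label{thm:wb}
Assume ETH.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for every large constant $U$, no efficient proper learner achieves error $(cU^{3/5}/\log^4U)\cdot\opt+1/U$ under all $(U,1)$-well-behaved marginals.
\item[(b)] For every $k\ge2$ there is $\eps_k>0$ such that no efficient proper learner achieves error $\opt+\eps_k$ under all isotropic marginals whose $k$-dimensional projections are all log-concave.
\end{enumerate}
\end{theorem}

By part (a), the best approximation factor for $(U,1)$-well-behaved marginals is $U^{\Theta(1)}$. Part (b) separates proper from improper learning. Indeed, polynomial regression \cite{KKMS08} achieves error $\opt+\eps$ in time $d^{O_\eps(1)}$ under log-concave marginals, and its analysis uses only the log-concavity of one-dimensional projections.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Error without anti-anti-concentration, omitting the additive $\eps$.}\label{tab}
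\begin{tabular}{lll}
\hline
Envelope $t(r)$ & SGD on \eqref{eq:loss} [Thm.~\ref{thm:formal}] & Hard for proper learners\\
\hline
Any, as in Definition~\ref{def:env} & $O(\opt^{2/5})$ & $\widetilde\Omega(\opt^{2/5})$ [Thm.~\ref{thm:hard}]\\
$O((1+r)^{-2-s})$, $s>2$ & $\widetilde O(\opt^{2s/(3s+2)})$ & $\opt^{1-c_s}$ [Prop.~\ref{prop:heavy}]\\
$O(e^{-\Omega(r)})$ & $\widetilde O(\opt^{2/3})$ & $\opt+\Omega(1)$ [Thm.~\ref{thm:wb}]\\
\hline
\end{tabular}
\end{table}

We do not prove that the exponents in the last two rows are optimal, and our lower bounds do not apply to unrestricted improper learners.

\subsection{Overview of Techniques}

\paragraph{The algorithm.}
Only misclassified points contribute to the gradient of \eqref{eq:loss}, and each clean misclassified point pulls $w$ towards the optimum. The pull is weak if the point projects close to the origin in the plane spanned by the two weight vectors. In \cite{DKTZ20}, anti-anti-concentration supplies points at constant distance. We use the \emph{upper} bound on the density instead: mistakes of mass $\gg\sigma^2$ do not fit in a disc of radius $\sigma$, so their total pull is $\gg\sigma^3$. The non-convexity of the loss limits the pull of the noisy points to $O(\sqrt{\sigma\,\opt})$. The two balance at $\sigma^2=\opt^{2/5}$.

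\paragraph{The lower bound.}
The balance suggests what a hard instance should look like. A sub-population of mass $\tau^2$ has margin about $\tau$ in a hidden direction. A $\tau^3$ fraction of it lies at distance $\tau^{-2}$ on the wrong side and cancels its mean. This just fits under the envelope, and it gives $\opt\approx\tau^5$.

The difficulty is to hide the direction. Reductions from constraint satisfaction naturally produce sparse examples, which violate any dimension-free envelope once they are made isotropic. Our examples are instead low-degree polynomials of a Gaussian vector, so hypercontractivity controls their tails in all directions. Such a polynomial is nearly Gaussian unless one of its coefficient tensors correlates with a product tensor. Detecting product tensors is the Best Separable State problem, which is hard under ETH \cite{HM13}. If there is no product tensor, every linear form is nearly symmetric and says almost nothing about the label. If there is one, some linear form has the skewed law described above.

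\subsection{Related Work}

Frei, Cao and Gu \cite{FCG21} gave the closest earlier guarantee without a density lower bound. They obtain error $\widetilde O(\opt^{1/2})$ for sub-exponential marginals, assuming bounded densities in dimension one rather than two. Ji et al.\ \cite{JAAKK22} showed that logistic regression does no better even on well-behaved marginals. They used anti-anti-concentration and the perceptron loss to reach $\widetilde O(\opt)$. Zheng \cite{Zhe26} extends the argument of \cite{DKTZ20} to affine halfspaces under log-concave marginals. Diakonikolas, Iakovidis and Ma \cite{DIM26} obtain error $\widetilde O(\opt)$ improperly on the hypercube, using light tails and anti-concentration in $O(\log(1/\opt))$ dimensions.

Lower bounds for Gaussian marginals, such as \cite{DKPZ21}, concern the growth of the running time as $\eps\to0$. For fixed $\eps$, proper learning there takes polynomial time \cite{DKKTZ21,TV26}. Hardness of proper learning is known for worst-case marginals \cite{GR09,FGRW12} and for small margins \cite{DKM19}. We know of no earlier super-polynomial lower bound for well-behaved marginals at fixed accuracy.

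Several of our ingredients come from earlier work. The bound on the noisy part of the gradient adapts a calculation in \cite{DKTZ20}, and Theorem~\ref{thm:convex} follows their idea of corrupting distant points. Weighting examples by an inverse margin, as the gradient of \eqref{eq:loss} does, is used for Massart noise in \cite{CKST24,DZ24}. Analyzing SGD through the distance to the optimum follows \cite{DKTZ22}. Barak et al.\ \cite{BBHKSZ12} used the theorem of Harrow and Montanaro \cite{HM13} to prove hardness of the $2\to4$ norm. Our soundness proof is the Malliavin--Stein argument \cite{NP12} for the central limit theorem of Nualart and Peccati \cite{NP05}, in the spectral form used by De and Servedio \cite{DS14}. Proving soundness for halfspaces by a limit theorem is familiar from \cite{FGRW12}.

\section{Preliminaries and Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\proj_V$ for orthogonal projection. Under an enveloped marginal all hyperplanes have probability zero, so we ignore ties. ETH, in its sparsified form \cite{IPZ01}, states that 3-SAT with $N$ clauses has no randomized algorithm with running time $2^{o(N)}$.

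We specify each lower-bound instance by a random vector $z$, the \emph{signed example}. The label $y$ is a uniform sign independent of $z$, and $x=yz$. Then $\E[x]=0$, $\E[xx^\top]=\E[zz^\top]$, and $\err(h_w)=\pr[\ip{w}{z}<0]$ for $w\ne0$. An envelope for $z$ is also an envelope for $x$.

Let $g\sim\N(0,I_n)$, and let $\mathsf h_m$ be the orthonormal Hermite polynomials. The Hermite tensor $H_m(g)\in(\R^n)^{\otimes m}$ is the symmetric tensor with $\ip{a^{\otimes m}}{H_m(g)}=\mathsf h_m(\ip{a}{g})$ for all unit vectors $a$. We write $f\otimes_rf'$ for the contraction of two symmetric tensors along $r$ indices.

\begin{fact}[see {\cite[Chapter 2]{NP12}}]\label{fact:chaos}
Let $f_m$ be symmetric tensors of order $m$, let $F_m=\ip{f_m}{H_m(g)}$, and let $F=\sum_{m=1}^DF_m$.
\begin{enumerate}
\item[(i)] The $F_m$ are centered and uncorrelated, and $\E[F_m^2]=\|f_m\|^2$.
\item[(ii)] For $q\ge2$, we have $\E[|F|^q]^{1/q}\le(q-1)^{D/2}\,\E[F^2]^{1/2}$.
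\item[(iii)] For coefficients $c_{m,m',r}$ that do not depend on $n$,
\[
\ip{\nabla F_m}{\nabla F_{m'}}=\sum_{r=1}^{\min(m,m')}c_{m,m',r}\,\ip{f_m\otimes_rf_{m'}}{H_{m+m'-2r}(g)}.
\]
\item[(iv)] Let $\Gamma=\sum_m\frac1m\ip{\nabla F}{\nabla F_m}$. Then $\E[F\varphi(F)]=\E[\Gamma\varphi'(F)]$ for every smooth $\varphi$ with bounded derivative.
\end{enumerate}
\end{fact}

\section{Non-Convex SGD Learns without Anti-Anti-Concentration}

We prove a more general form of Theorem~\ref{thm:upper}. In this section, hidden constants depend only on $U$.

\begin{theorem}\label{thm:formal}
Let $\D_x$ be $U$-enveloped, with an envelope satisfying $\int_0^\infty r^qt(r)\,dr\le\Lambda^q$ for some $q\ge2$ and $\Lambda\ge1$. Algorithm~\ref{alg}, which is not given $q$, $\Lambda$ or $\opt$, uses $O(d/\eps^5)$ samples and gradient evaluations. With probability at least $0.99$, it returns a halfspace with error
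\[
O\Big(\big(\Lambda\,\opt^{1-1/q}\big)^{2q/(3q-1)}\Big)+\eps.
\]
\end{theorem}

Theorem~\ref{thm:upper} is the case $q=2$, $\Lambda=\sqrt U$. For the second row of Table~\ref{tab}, take $q=s+1-1/\ln(1/\opt)$, so that $\Lambda^q=O(\log(1/\opt))$. For the third row, take $q=\ln(1/\opt)$, so that $\Lambda=O(q)$.

Set $\kappa=1/(256U)$ and $C=13/\kappa$. By dominated convergence, for $w\ne0$ we have $\nabla\SL(w)=\E[G(w;x,y)]$, where
\[
G(w;x,y)=-\frac{\one\{y\ip{w}{x}<0\}}{1+|\ip{w}{x}|/\sigma}\;yx.
\]

\begin{algorithm}[H]
\caption{Projected SGD on $\SL$}\label{alg}
\begin{algorithmic}[1]
\State Average $yx$ over $\lceil1000d/\kappa^2\rceil$ samples, and normalize the result to a unit vector $w^{(0)}$.
\State $\K\gets\{w:\ip{w}{w^{(0)}}=1,\ \|w\|\le1/\kappa\}$.
\For{$\sigma=1,\frac12,\frac14,\dots$, ending with the first value such that $C\sigma^2\le\eps/2$}
\For{$i=0,\dots,T-1$, where $T=\lceil1000d/(\kappa^2\sigma^{10})\rceil$}
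\State Draw $(x,y)\sim\D$.
\State $w^{(i+1)}\gets$ the point of $\K$ nearest to $w^{(i)}-(\sigma^5/d)\,G(w^{(i)};x,y)$.
\EndFor
\EndFor
\State Among all iterates, return one with the fewest mistakes on $O(\log(d/\eps)/\eps^2)$ fresh samples.
\end{algorithmic}
\end{algorithm}

We first check that the domain contains an optimal solution.

\begin{claim}\label{clm:init}
If $\opt\le\kappa^2/4$, then with probability at least $0.999$ there is $w^*\in\K$ with $\err(h_{w^*})=\opt$.
\end{claim}
\begin{proof}
Let $v$ be an optimal unit vector and $u$ a unit vector orthogonal to it. For $b=1/(32U)$,
\[
\pr[|\ip{v}{x}|\le b]\le\pr[|\ip{u}{x}|>2]+8bU\le1/2.
\]
Hence $\E|\ip{v}{x}|\ge4\kappa$, and Cauchy--Schwarz gives $\ip{v}{\E[yx]}\ge4\kappa-2\sqrt{\opt}\ge3\kappa$. By Chebyshev's inequality, the empirical average is within $\kappa$ of $\E[yx]$ with probability at least $0.999$. Its norm is then at most $2$, because $\|\E[yx]\|\le1$. So $\ip{v}{w^{(0)}}\ge\kappa$, and we take $w^*=v/\ip{v}{w^{(0)}}$.
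\end{proof}

Fix such a $w^*$, and let $\Delta(w)=\pr[h_w(x)\ne h_{w^*}(x)]$. The next lemma is our structural result. It implies that every stationary point of $\SL$ on $\K$ has error at most $\opt+C\sigma^2$.

\begin{lemma}[Gradient steps move towards $w^*$]\label{lem:struct}
Let $\sigma\in(0,1]$ satisfy $\Lambda(\opt/\sigma)^{1-1/q}\le\sigma^2$. If $w\in\K$ and $\Delta(w)\ge C\sigma^2$, then
\[
\ip{\nabla\SL(w)}{w-w^*}\ge\sigma^3\|w-w^*\|\ge\sigma^5.
\]
\end{lemma}
\begin{proof}
Let $u=(w-w^*)/\|w-w^*\|$ and $\psi(s)=1/(1+|s|/\sigma)$. Consider the events $A=\{h_w(x)\ne h_{w^*}(x)\}$ and $S=\{y\ne h_{w^*}(x)\}$. The halfspace $h_w$ errs exactly on $(A\setminus S)\cup(S\setminus A)$. On $A\setminus S$ we have $y\ip{w}{x}<0<y\ip{w^*}{x}$, so $-y\ip{u}{x}=|\ip{u}{x}|$. On $S\setminus A$ we use $-y\ip{u}{x}\ge-|\ip{u}{x}|$. Since $\one_{A\setminus S}-\one_{S\setminus A}=\one_A-\one_S$, we get
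\[
\ip{\nabla\SL(w)}{u}\ge
\underbrace{\E\big[\psi(\ip{w}{x})\,|\ip{u}{x}|\,\one_A\big]}_{I_1}-
\underbrace{\E\big[\psi(\ip{w}{x})\,|\ip{u}{x}|\,\one_S\big]}_{I_2}.
\]

We start with $I_1$. The line through $w$ and $w^*$ lies in the hyperplane $\ip{\cdot}{w^{(0)}}=1$. It therefore equals $\{be+su:s\in\R\}$ for some $b\ge1$ and some unit vector $e\perp u$. On $A$, some point $be+su$ between $w$ and $w^*$ is orthogonal to $x$. This point has $|s|\le1/\kappa$, so $|\ip{e}{x}|\le|\ip{u}{x}|/\kappa$. Thus the part of $A$ with $|\ip{u}{x}|\le\kappa\sigma$ projects into two triangles of total area $2\kappa\sigma^2$. Its probability is at most $2U\kappa\sigma^2\le\sigma^2$.

On $A$ we also have $|\ip{w}{x}|\le|\ip{w-w^*}{x}|\le2|\ip{u}{x}|/\kappa$. So, on the rest of $A$,
\[
\psi(\ip{w}{x})\,|\ip{u}{x}|\ge\frac{|\ip{u}{x}|}{1+2|\ip{u}{x}|/(\kappa\sigma)}\ge\frac{\kappa\sigma}{3}.
\]
It follows that $I_1\ge(\kappa\sigma/3)(\Delta(w)-\sigma^2)\ge4\sigma^3$.

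For $I_2$, use orthonormal coordinates $(x_1,x_2)$ on the span of $w$ and $w^*$, with the second axis along $w$. Since $\|w\|\ge1$,
\[
\psi(\ip{w}{x})\,|\ip{u}{x}|\le\psi(x_2)(|x_1|+|x_2|)\le\psi(x_2)|x_1|+\sigma.
\]
In polar coordinates, using $\cos^q\phi\le\cos\phi$ and $\int_0^\infty\psi^q\le\sigma$,
\[
\E\big[\psi(x_2)^q|x_1|^q\big]\le4\int_0^\infty r^qt(r)\int_0^{\pi/2}\psi(r\sin\phi)^q\,r\cos\phi\,d\phi\,dr\le4\sigma\Lambda^q.
\]
The assumption on $\sigma$ implies $\opt\le\sigma^2$. H\"older's inequality now gives
\[
I_2\le2\sigma\Lambda(\opt/\sigma)^{1-1/q}+\sigma\,\opt\le3\sigma^3.
\]
This proves the first inequality of the lemma.

Finally, let $\theta$ be the angle between $w$ and $w^*$. Then $\Delta(w)\le2\theta\int_0^\infty rt(r)\,dr\le U\theta$. Also $\theta\le\|w-w^*\|$, since the segment between the two vectors avoids the open unit ball. Hence $\|w-w^*\|\ge C\sigma^2/U\ge\sigma^2$.
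\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Let $\sigma_*=(\Lambda\,\opt^{1-1/q})^{q/(3q-1)}$, and note that $\sigma_*^2\ge\opt$. We must show that the error is $O(\sigma_*^2)+\eps$. This is trivial if $\sigma_*>1$ or $\opt>\kappa^2/4$. Otherwise, condition on the event of Claim~\ref{clm:init}, and consider the run with the smallest $\sigma\ge\sigma_*$. Lemma~\ref{lem:struct} applies to this run, and $C\sigma^2\le4C\sigma_*^2+\eps/2$.

Let $J$ be the first index with $\Delta(w^{(J)})<C\sigma^2$, or $\infty$ if there is none. Projection on $\K$ does not increase the distance to $w^*$, and $\E\|G\|^2\le d$. So on the event $J>i$,
\[
\E\big[\|w^{(i+1)}-w^*\|^2\mid w^{(0)},\dots,w^{(i)}\big]\le\|w^{(i)}-w^*\|^2-\frac{2\sigma^{10}}{d}+\frac{\sigma^{10}}{d}.
\]
Summing for the process stopped at $J$ gives $T\,\pr[J\ge T]\,\sigma^{10}/d\le\|w^{(0)}-w^*\|^2\le\kappa^{-2}$. Hence, with probability at least $0.999$, some iterate has error at most $\opt+C\sigma^2$.

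There are $O(d/\eps^5)$ iterates in total. By Hoeffding's inequality, the last step estimates all their errors to within $\eps/4$ with probability at least $0.999$. The theorem follows.
\end{proof}

\section{Convex Objectives Have a Worse Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Define $\tau$ by $\sqrt\nu=50\tau^3$, and let $r_0=1/(2\sqrt\nu)$. The signed example $z$ is a mixture of the uniform distributions on
\[
Q_1=[\tfrac12,a]\times[-b,b],\qquad Q_2=[-\tau,\tau]\times[4\tau,5\tau],\qquad Q_3=[-2,2]\times[-2r_0,-r_0],
\]
with weights $1-\tau^2-\nu$, $\tau^2$ and $\nu$.

By symmetry, $\E[z_1z_2]=0$. The rectangle $Q_3$ contributes $7/12$ to $\E[z_2^2]$, and the other contributions of $Q_2$ and $Q_3$ to the second moments vanish as $\nu\to0$. So we can choose $a,b\in[1,2]$ to make $x$ isotropic. The first two components have bounded density and lie in the disc of radius $3$. The third has density $\nu/(4r_0)$ and lies at radii between $r_0$ and $3r_0$. As $\nu r_0^2=1/4$, the marginal is $O(1)$-enveloped. The vector $(4,1)$ errs only on $Q_3$, so $\opt\le\nu$.

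Suppose that $w_1,w_2>0$. The right derivative $\ell'$ is non-negative and non-decreasing, and $\ell'(w_1)>0$. By convexity,
\[
\mathcal C(w_1,w_2)-\mathcal C(w_1,0)\ge w_2\,\E[-z_2\,\ell'(-w_1z_1)]\ge w_2\,\ell'(w_1)\Big(\frac{\nu r_0}{4}-5\tau^3\Big)>0.
\]
Here $Q_1$ contributes zero by symmetry, and from $Q_3$ we kept only the quarter with $z_1\le-1$. So such a $w$ is not a minimizer.

If $w_1>0\ge w_2$, then $h_w$ errs on at least half of $Q_2$. If $w_1\le0$, it errs with probability at least $1/2$ on $Q_1$. Hence every minimizer has error at least $\tau^2/2=\Omega(\nu^{1/3})$.
\end{proof}

\section{No Efficient Proper Learner Does Better}

We first build a random vector for which it is hard to tell whether some linear form is skewed. We then turn it into a learning problem.

\subsection{Hiding a Skewed Direction}

The following hardness result for Best Separable State is obtained by applying \cite[Lemmas 6 and 7]{HM13} to the perfectly complete protocol for 3-SAT of \cite{ABDFS09}.

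\begin{fact}[Harrow and Montanaro]\label{fact:hm}
Fix $\delta>0$. From a 3-CNF formula with $N$ clauses one can compute, in time $\poly(n_0)$ with $n_0=2^{\sqrt N\,\mathrm{polylog}N}$, an operator $0\preceq M\preceq I$ on $\CC^{n_0}\otimes\CC^{n_0}$ with the following property. The maximum of $\ip{\alpha\otimes\alpha'}{M(\alpha\otimes\alpha')}$ over unit vectors $\alpha,\alpha'$ is $1$ if the formula is satisfiable (the YES case), and at most $\delta^2$ otherwise (the NO case).
\end{fact}

We need a real version in which the two factors are equal.

\begin{claim}\label{clm:real}
For $n=n_0^4$, one can compute in time $\poly(n)$ a symmetric operator $B$ on $\R^n\otimes\R^n$, of operator norm at most $1$, with the following properties. In the YES case, $B(a\otimes a)=a\otimes a$ for some unit vector $a$. In the NO case, $\|B(u\otimes v)\|\le\delta\|u\|\|v\|$ for all $u,v$.
\end{claim}
\begin{proof}
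Let $E=\CC^{n_0}\otimes\CC^{n_0}$, and let $M'$ act on $E\otimes E$ by applying $M$ to the first and fourth factors. Identify $\R^n$ with the Hermitian operators on $E$ under the Frobenius norm. Then $\R^n\otimes\R^n$ is the space of Hermitian operators on $E\otimes E$. Define $B(Z)=M'ZM'$, which is symmetric and has norm at most $1$.

In the YES case, $M$ fixes a unit product vector $\omega=\alpha\otimes\alpha'$. Then $M'$ fixes $\omega\otimes\omega$, and we take $a=\omega\omega^*$. In the NO case, let $X,Y$ be Hermitian with Frobenius norm $1$. Then $X^2$ and $Y^2$ are density matrices, and
\[
\|B(X\otimes Y)\|^2\le\|M'(X\otimes Y)\|^2\le\mathrm{tr}\big(M'(X^2\otimes Y^2)\big)\le\delta^2.
\]
The last step holds because tracing out the second and third factors of $X^2\otimes Y^2$ leaves a mixture of product states.
\end{proof}

Fix a degree $D\ge2$. On $(\R^n)^{\otimes m}$, let $B^{(j)}$ apply $B$ to positions $j$ and $j+1$. Put $B_1=I$ and $B_m=B^{(m-1)}\cdots B^{(1)}$. For $g\sim\N(0,I_n)$, define
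\[
\xi=\big(0,\;B_1H_1(g),\;\dots,\;B_DH_D(g)\big)\in\R^d,\qquad d=1+n+\dots+n^D.
\]
We can sample $\xi$ and compute its covariance in time $\poly(d)$.

\begin{lemma}\label{lem:xi}
Every linear form in $\xi$ is a polynomial of degree at most $D$ in $g$. We have $\E[\xi]=0$ and $\E[\xi\xi^\top]\preceq I$. Moreover:
\begin{enumerate}
\item[(a)] In the YES case, let $P$ be any univariate polynomial of degree at most $D$ with mean zero and variance at most $1$ under $\N(0,1)$. Then $\ip{v}{\xi}=P(\ip{a}{g})$ for some $v\perp e_1$ with $\|v\|\le1$.
\item[(b)] In the NO case, $|\E\sin\ip{u}{\xi}|\le C_D\,\delta\,\|u\|^2$ for all $u\in\R^d$, where $C_D$ depends only on $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u=(u_0,\dots,u_D)$ we have $F:=\ip{u}{\xi}=\sum_{m\ge1}\ip{f_m}{H_m(g)}$, where $f_m$ is the symmetrization of $B_m^\top u_m$. Since $\|f_m\|\le\|u_m\|$, the first assertions follow from Fact~\ref{fact:chaos}(i). For (a), write $P=\sum_{m\ge1}c_m\mathsf h_m$, take $v_m=c_ma^{\otimes m}$, and use $B_m^\top a^{\otimes m}=a^{\otimes m}$.

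For (b), split the $m$ positions into two non-empty sets, and let $X,Y$ be unit tensors on the two sets. We claim that $\|B_m(X\otimes Y)\|\le\delta$. Let $j$ be the first index such that $j$ and $j+1$ lie in different sets. Say that $j$ is a position of $X$. The operators $B^{(1)},\dots,B^{(j-1)}$ act only on $X$, and produce a tensor $X'$ with $\|X'\|\le1$. Let $X'_\iota,Y_{\iota'}\in\R^n$ be the vectors obtained by fixing all indices of $X'$ other than $j$, and all indices of $Y$ other than $j+1$. Then
\[
\|B^{(j)}(X'\otimes Y)\|^2=\sum_{\iota,\iota'}\|B(X'_\iota\otimes Y_{\iota'})\|^2\le\delta^2\sum_{\iota,\iota'}\|X'_\iota\|^2\|Y_{\iota'}\|^2\le\delta^2.
\]
The remaining operators do not increase the norm, which proves the claim.

The claim holds for every split. Averaging over permutations of the positions gives $|\ip{f_m}{X\otimes Y}|\le\delta\|u\|$. In other words, for $0<r<m$, the tensor $f_m$ has operator norm at most $\delta\|u\|$ as an $n^r\times n^{m-r}$ matrix. A contraction $f_m\otimes_rf_{m'}$ with $r\ge1$ is a matrix product, and unless $r=m=m'$ one of its factors is such a matrix. In that case $\|f_m\otimes_rf_{m'}\|\le\delta\|u\|^2$. In Fact~\ref{fact:chaos}(iii), the terms with $r=m=m'$ are constants. Therefore
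\[
\E|\Gamma-\E\Gamma|\le C_D\,\delta\,\|u\|^2.
\]

Let $\chi(\lambda)=\E[e^{i\lambda F}]$ and $\mu=\E\Gamma=\E[F^2]$. By Fact~\ref{fact:chaos}(iv), $\chi'(\lambda)=-\lambda\E[\Gamma e^{i\lambda F}]$. So for $\lambda\in[0,1]$, the derivative of $e^{\mu\lambda^2/2}\chi(\lambda)$ has modulus at most $e^{\mu/2}\,\E|\Gamma-\mu|$. Integrating gives $|\chi(1)-e^{-\mu/2}|\le\E|\Gamma-\mu|$. Taking imaginary parts proves (b).
\end{proof}

After a little Gaussian smoothing, part (b) defeats every classifier that depends on few directions.

\begin{lemma}[Soundness]\label{lem:sound}
Fix $D$, $k$ and $\rho_0,\tau>0$. Let $z=\rho\,\xi+\tau g'$, where $\rho\in[0,\rho_0]$ and $g'\sim\N(0,I_d)$ are independent of each other and of $\xi$. Suppose that $\delta$ is small enough in terms of $D,k,\rho_0,\tau$. Then, in the NO case, every classifier that depends on at most $k$ linear forms has error at least $0.49$ on the signed example $z$.
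\end{lemma}
\begin{proof}
Let $V$ be the span of the linear forms, and let $f$ be the density of $\proj_Vz$. By Lemma~\ref{lem:xi}(b), the imaginary part of its Fourier transform at $u\in V$ is at most $C_D\delta\rho_0^2\|u\|^2e^{-\tau^2\|u\|^2/2}$ in absolute value. Fourier inversion gives $|f(x)-f(-x)|\le C'\delta$ for all $x$, where $C'$ depends only on $D,k,\rho_0,\tau$. By Markov's inequality, for every $r\ge1$,
\[
\int_V|f(x)-f(-x)|\,dx\le C'\delta\,(2r)^k+\frac{2k(\rho_0^2+\tau^2)}{r^2}.
\]
Choose $r$ and then $\delta$ so that this is at most $0.04$. The laws of $\proj_Vx$ given $y=1$ and given $y=-1$ are then within $0.02$ in total variation. So the error is at least $(1-0.02)/2$.
\end{proof}

For completeness we need a polynomial that imitates the variable equal to $\sqrt\eta$ most of the time and to about $-1/\sqrt\eta$ with probability $\eta$. It is important that the degree is only polylogarithmic in $1/\eta$.

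\begin{lemma}[A skewed polynomial]\label{lem:poly}
For every small $\eta>0$ there is a polynomial $P$ of degree at most $D=\lceil2\ln^3(1/\eta)\rceil$ such that, for $Z\sim\N(0,1)$,
\[
\E[P(Z)]=0,\qquad\E[P(Z)^2]\le1,\qquad\pr[P(Z)<\sqrt\eta/2]=O(\eta).
\]
\end{lemma}
\begin{proof}
Let $\lambda=\ln(1/\eta)$ and $\alpha=\sqrt{1-\lambda^{-2}}$. Define $b$ by $\pr[Z>b]=\eta$, so that $2/\sqrt\lambda\le b\le\sqrt{2\lambda}$. Let $f(s)=\pr[\alpha s+Z/\lambda>b]$. The $m$-th Hermite coefficient of $f$ is $\alpha^m$ times that of $\one\{s>b\}$. Hence the truncation $\tilde f$ of $f$ to degree $D$ satisfies
\[
\E[\tilde f]=\eta,\qquad\E[\tilde f^2]\le\eta,\qquad\E[(f-\tilde f)^2]\le\alpha^{2D}\eta\le\eta^3.
\]
In particular, $|f-\tilde f|\le\eta/4$ except with probability $16\eta$.

For $s\le b-2/\sqrt\lambda$ we have $f(s)\le\pr[Z>2\sqrt\lambda]\le\eta^2\le\eta/4$. The Gaussian hazard rate is at most $b+1$ on $[0,b]$, so
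\[
\pr[Z>b-2/\sqrt\lambda]\le\eta\,e^{2(b+1)/\sqrt\lambda}=O(\eta).
\]
Thus $\tilde f(Z)\le\eta/2$ except with probability $O(\eta)$. Take $P=(\eta-\tilde f)/\sqrt\eta$.
\end{proof}

\subsection{The Exponent \texorpdfstring{$2/5$}{2/5} Is Optimal}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\tau>0$ be a small constant, to be chosen in terms of $\nu$. Set
\[
L=\ln(1/\tau),\qquad\beta=(\tau L^6)^{-1/2},\qquad\eta=3600\,\tau^3L^8.
\]
Take $P$ and $D=O(L^3)$ from Lemma~\ref{lem:poly}. Let $k$ be the number of halfspaces that the learner may use, and take $\delta$ from Lemma~\ref{lem:sound} with $\rho_0=2\beta$. Hidden constants in this proof are absolute.

Let $W$ be uniform on $[1,2]$, let $g'\sim\N(0,I_d)$, and let $\zeta\sim\N(0,\Sigma)$ be a Gaussian vector in $e_1^\perp$. These variables and $\xi$ are independent. The signed example is
\[
z=\begin{cases}
\beta W\xi+\tau g'&\text{with probability }\tau^2\quad\text{(the hard part)},\\
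bWe_1+\zeta&\text{with probability }1-\tau^2\quad\text{(the easy part)},
\end{cases}
\]
where
\[
b=\sqrt{\tfrac37(1+\tau^2)},\qquad
\Sigma=(1+\tau^2)I-\frac{7\tau^2\beta^2}{3(1-\tau^2)}\,\E[\xi\xi^\top]\quad\text{on }e_1^\perp.
\]
Since $\E[W^2]=7/3$, these choices give $\E[zz^\top]=I$. For small $\tau$ we have $b\in[1/2,1]$ and $I/2\preceq\Sigma\preceq2I$.

\paragraph{The envelope.}
We show that
\[
t(r)=\frac{O(1)}{(1+r)^3\ln^2(e+r)}
\]
is an envelope in both the YES and the NO case. It satisfies Definition~\ref{def:env} with an absolute constant $U_0$. Fix a plane $V$ and a point $x\in V$ with $\|x\|=r$.

The density of $bW$ is at most a constant times the standard normal density. So the law of the easy part is at most a constant times a centered Gaussian law with covariance between $I/2$ and $2I$. It contributes $O(e^{-r^2/4})$ to the density at $x$.

For the hard part, condition on $p=\beta\,\proj_V\xi$. Including the weight $\tau^2$, the contribution is
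\[
\frac1{2\pi}\int_1^2\exp\Big(-\frac{\|x-\lambda p\|^2}{2\tau^2}\Big)\,d\lambda.
\]
This is always at most $1$. It is at most $e^{-r^2/8}$ if $\|p\|\le r/4$. Otherwise, integrating over all $\lambda\in\R$ bounds it by $\tau/(\sqrt{2\pi}\|p\|)\le2\tau/r$. So for $r\ge1$ the hard part contributes at most
\begin{equation}\label{eq:tail}
e^{-r^2/8}+\frac{2\tau}{r}\,\pr\big[\beta\|\proj_V\xi\|>r/4\big].
\end{equation}
We have $\E\|\proj_V\xi\|^2\le2$, and $\E\|\proj_V\xi\|^4\le4\cdot9^D$ by Fact~\ref{fact:chaos}(ii). Put $r_1=3^D\beta$, so that $\ln(e+r_1)=O(L^3)$. By Markov's inequality, the second term of \eqref{eq:tail} is at most
\[
\frac{O(\tau\beta^2)}{r^3}\min\Big\{1,\frac{r_1^2}{r^2}\Big\}
\le\frac{O(L^{-6})}{r^3}\cdot\frac{\ln^2(e+r_1)}{\ln^2(e+r)}
=\frac{O(1)}{r^3\ln^2(e+r)}.
\]

\paragraph{The YES case.}
Let $v$ realize $P$ as in Lemma~\ref{lem:xi}(a), and let $w^*=9\sqrt L\,e_1+v$. On the easy part, $w^*$ errs only if $\ip{v}{\zeta}<-4.5\sqrt L$, which has probability at most $\tau^5$. On the hard part, except with probability $O(\eta)$,
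\begin{equation}\label{eq:margin}
\ip{w^*}{\beta W\xi}\ge30\tau L,
\end{equation}
because $\beta\sqrt\eta/2=30\tau L$. The Gaussian term $\tau\ip{w^*}{g'}$ has standard deviation at most $10\tau\sqrt L$, so it is below $-30\tau L$ with probability at most $\tau^4$. Hence, for an absolute constant $C_1$,
\[
\opt\le\tau^5+\tau^2\big(O(\eta)+\tau^4\big)\le C_1\tau^5L^8.
\]
Choose $\tau$ so that the right-hand side equals $\nu/2$. Then $L\le\ln(1/\nu)$, so $\tau^2/5\ge c\,\nu^{2/5}/\log^4(1/\nu)$ for an absolute constant $c>0$.

\paragraph{The NO case.}
By Lemma~\ref{lem:sound}, every Boolean function of $k$ affine halfspaces has error at least $0.49$ on the hard part. Its overall error is at least $0.49\tau^2$.

\paragraph{The reduction.}
Suppose that a learner as in the theorem exists. Run it on this distribution up to its time bound, and estimate the error of its output to within $\tau^2/20$ from fresh samples.\footnote{The learner reads only finitely many bits of each sample. Our distributions have densities, and their parameters are computable to any precision, so these bits can be generated with polynomial overhead and negligible error in total variation.} Accept if the estimate is below $0.3\tau^2$. With a constant number of repetitions, this decides satisfiability with high probability. Since $D$ and $\delta$ are constants, $\log d=\sqrt N\,\mathrm{polylog}N$. The total time is $\exp(O((\log d)^{1.99}))=2^{o(N)}$, which contradicts ETH.
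\end{proof}

A polynomial loss persists for every polynomially decaying envelope.

\begin{proposition}\label{prop:heavy}
For every $s>2$ there is $c_s>0$ such that Theorem~\ref{thm:hard} holds for the envelope $O_s((1+r)^{-2-s})$, with $\nu^{1-c_s}$ as the error bound.
\end{proposition}
\begin{proof}
Use the same construction with a large even $D$ and
\[
\beta=s^{-D},\qquad\tau=(4s)^{-D},\qquad P(Z)=2^{-D}\big(1-Z^D/\E[Z^D]\big).
\]
By Stirling's formula, $\E[Z^D]\ge(D/e)^{D/2}$ and $\E[Z^{2D}]\le4^D\E[Z^D]^2$. So $P$ is centered, has variance at most $1$, and is at least $2^{-D-1}$ when $Z^2\le D/4$. For large $D$, inequality \eqref{eq:margin} therefore holds except with probability $2e^{-D/8}$. In the YES case, this gives $\opt\le3\tau^2e^{-D/8}=3\tau^{2+1/(8\ln(4s))}$.

By Fact~\ref{fact:chaos}(ii), $\beta\|\proj_V\xi\|$ has $(s+1)$-th moment $O_s(1)$. So \eqref{eq:tail} is $O_s(r^{-2-s})$. The NO case is unchanged. Take the least even $D$ for which the bound on $\opt$ is at most $\nu$. Then $\tau^2/5\ge\nu^{1-c_s}$ for a suitable $c_s>0$ and all small $\nu$.
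\end{proof}

\subsection{Hardness for Well-Behaved Marginals}

\begin{proof}[Proof of Theorem~\ref{thm:wb}(a)]
Let $\nu=11/U$, and take the signed example from the proof of Theorem~\ref{thm:hard}. With probability $\nu$, replace it by a standard Gaussian vector. The marginal stays isotropic and $O(1)$-enveloped. Its two-dimensional densities are now at least $\nu e^{-1/2}/(2\pi)\ge1/U$ on the unit disc, so it is $(U,1)$-well-behaved for large $U$.

In the YES case, $\opt\le\nu$. In the NO case, every halfspace has error at least $0.4\tau^2$. For small $c$, the error guarantee in the statement is at most $\tau^2/5$ in the YES case. The same reduction applies.
\end{proof}

For part (b), we use degree two, where the tails of $\xi$ are exponential. This lets us hide $\xi$ under a distribution with strictly log-concave projections.

\begin{proof}[Proof of Theorem~\ref{thm:wb}(b)]
Let $D=2$ and $P(Z)=(1-Z^2)/\sqrt2$. Since $\pr[P(Z)\le0]<0.32$, there is an absolute constant $\tau>0$ such that, in the YES case, some halfspace has error at most $0.39$ on the signed example $\xi+\tau g'$. By Fact~\ref{fact:chaos}(ii), there is $\beta>0$, depending only on $k$, such that
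\begin{equation}\label{eq:mgf}
\E\exp(2\beta\|\proj_V\xi\|)\le2\qquad\text{whenever }\dim V=k.
\end{equation}
Let $W>0$ have density proportional to $s^{(k-1)/2}e^{-(s+1/s)/2}$, independently of $g'$. For a small $p\le1/4$, let $z$ be the mixture of
\[
\beta(\xi+\tau g'),\qquad\N\big(0,\beta^2(2I-\E[\xi\xi^\top])\big),\qquad\sqrt W\,g',
\]
with weights $p$, $p$ and $1-2p$. Then $\E[zz^\top]$ is a multiple of the identity. Rescaling makes $x$ isotropic and affects neither errors nor log-concavity.

The last two components are symmetric, so every halfspace has error $1/2$ on them. In the YES case, $\opt\le1/2-0.11p$. In the NO case, with $\delta$ from Lemma~\ref{lem:sound}, every halfspace has error at least $1/2-0.01p$. As before, a learner with excess error $\eps_k=0.05p$ would contradict ETH.

It remains to check log-concavity on a $k$-dimensional subspace $V$. We use the identity
\[
\int_0^\infty s^{-1/2}e^{-s/2-b^2/(2s)}\,ds=\sqrt{2\pi}\,e^{-|b|}.
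\]
It shows that the projection of the third component has density $f_0\propto e^{-\Psi}$, where $\Psi(x)=\sqrt{1+\|x\|^2}$. The first two derivatives of $\Psi$ are bounded, and $\nabla^2\Psi\succeq\Psi^{-3}I$.

The density of $\proj_Vx$ is $(1-2p)f_0+pf$, where $f$ is the sum of the symmetrized projected densities of the first two components. The first of these is the convolution of a fixed Gaussian density with a law obeying \eqref{eq:mgf}. The second is a Gaussian density with covariance between $\beta^2I$ and $2\beta^2I$. Hence $f$ and its first two derivatives are $O_k(e^{-2\|x\|})$. It follows that $f/f_0$ and its first two derivatives are $O_k(e^{-\|x\|})$. Therefore
\[
\nabla^2\ln\big((1-2p)f_0+pf\big)=-\nabla^2\Psi+\nabla^2\ln\Big(1-2p+p\frac{f}{f_0}\Big)
\preceq\Big(-\Psi(x)^{-3}+O_k\big(pe^{-\|x\|}\big)\Big)I.
\]
The right-hand side is negative definite for all $x$ once $p$ is small enough in terms of $k$.
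\end{proof}

\end{document}
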